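# A short proof of the approximation theorem for the bi-criteria weighted MAX-CUT problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angel, Bampis and Gourvès showed that a deterministic $\alpha$-approximation algorithm for MAX-$k$-CUT with non-negative weights yields two algorithms for the bi-criteria problem. One is deterministic with ratio $\alpha/2$ on each criterion, and the other is randomized with expected ratio $\frac{\sqrt5-1}{2}\alpha$. We derive both results from one pair of inequalities, for all $k\geq 2$ at once, without thresholds or case analysis. The proof gives the larger expected ratio $2\alpha/3$. A separate short argument raises it to $k\alpha/(k+1)$, which is best possible when $\alpha=1$.

*Keywords:* Multicriteria optimization; MAX-CUT; MAX-$k$-CUT; Simultaneous approximation

## 1. Introduction

In the weighted MAX-$k$-CUT problem, the vertices of a graph are to be split into $k$ classes so that the edges between different classes weigh as much as possible. MAX-CUT is the case $k=2$. In the *bi-criteria* problem, every edge has a non-negative weight and a non-negative length. One seeks a single cut that is both heavy and long, each criterion being compared with its own optimum.

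The main result of Angel, Bampis and Gourvès [1] on this problem is the following. It is their Theorem 3, and their Theorems 1 and 2 treat the case $k=2$.

**Theorem A.** *Let $k\geq2$. From a deterministic $\alpha$-approximation algorithm for weighted MAX-$k$-CUT one can obtain, for the bi-criteria problem,*

*(i) a deterministic $(\alpha/2,\alpha/2)$-approximation algorithm;*

*(ii) a randomized $(c\alpha,c\alpha)$-expected approximation algorithm, where $c=(\sqrt5-1)/2\approx0.618$.*

The proof in [1] takes a good cut for each criterion, combines the two into a third cut, and sorts the edges into three sets. It then distinguishes three cases for (i), and four cases governed by a tuned threshold for (ii). A further argument extends the result from $k=2$ to general $k$.

Two later works are close to this one. Bazgan, Gourvès and Monnot [2] derive deterministic guarantees from general properties shared by several bi-objective problems, including the maximization of symmetric submodular functions. The idea that a third solution makes up for the deficits of the first two belongs to [1,2]. In a study of communication complexity, Kogan and Krauthgamer [6, Proposition 2.7] choose uniformly among two bipartitions and their sum modulo 2. They state a bound only for the sum of two objectives, but their argument, applied to each objective, gives the case $k=2$ of our Theorem 2. Bhangale et al. [3,4] handle any constant number of criteria by much longer arguments. Their benchmark is different, namely a vector of values attained by one feasible cut.

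We keep the three cuts of [1] and simplify the choice among them. For (i), each criterion eliminates one cut and a survivor is returned. For (ii), the uniform choice of [6] replaces the tuned probabilities. Each analysis is then a single step from a two-sentence lemma that holds for every $k$. Our contribution is the elimination rule, the resulting case-free proof of all of Theorem A, and the sharper ratios for this problem.

Section 2 fixes the notation. The whole proof of Theorem A consists of Lemma 1 and Theorems 1 and 2, in Sections 3 and 4. Section 5 gives an independent proof of (ii), with a better ratio for $k\geq3$ and for any number of criteria. Section 6 concludes.

## 2. Formal setting and notation

Fix $k\geq2$ and a graph $G=(V,E)$ whose edges have weights $w_e\geq0$ and lengths $l_e\geq0$. A *cut* is a map $x:V\to\mathbb Z_k$. It *contains* the edge $uv$ if $x(u)\neq x(v)$. As in [1], a class may be empty. Let $W(x)$ and $L(x)$ be the total weight and the total length of the edges contained in $x$, and let $OPTW$ and $OPTL$ be their maxima over all cuts.

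An algorithm is an *$(\alpha,\beta)$-approximation* if its output $x$ satisfies
$$W(x)\geq\alpha\,OPTW\quad\text{and}\quad L(x)\geq\beta\,OPTL.$$
It is an *$(\alpha,\beta)$-expected approximation* if these bounds hold for the expectations of $W(x)$ and $L(x)$. A randomized algorithm may draw uniformly from a finite set.

Throughout, **Al** is a deterministic $\alpha$-approximation algorithm for MAX-$k$-CUT with one non-negative weight function.

## 3. A deterministic algorithm by elimination

Let $r$ and $s$ be the cuts that **Al** returns for the weights and for the lengths, so that $W(r)\geq\alpha\,OPTW$ and $L(s)\geq\alpha\,OPTL$. Define the cut $t$ by $t(v)=r(v)-s(v)$ in $\mathbb Z_k$.

**Lemma 1.** $W(s)+W(t)\geq W(r)$ *and* $L(r)+L(t)\geq L(s)$.

**Proof.** Any two of $r(v),s(v),t(v)$ determine the third, so an edge contained in one of the three cuts is contained in at least one of the other two. Sum the weights over the edges of $r$, and the lengths over the edges of $s$. $\square$

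The algorithm **Veto** appears in Table 1. We regard $r,s,t$ as three candidates even if some of them coincide, and we break ties arbitrarily.

*Table 1. The algorithm* **Veto**

| Step | Action |
|---|---|
| 1 | Compute $r$, $s$ and $t$ |
| 2 | Mark the lighter of $s$ and $t$ |
| 3 | Mark the shorter of $r$ and $t$ |
| 4 | Return an unmarked candidate |

**Theorem 1.** *For every $k\geq2$, if* **Al** *has ratio $\alpha$, then* **Veto** *is a deterministic $(\alpha/2,\alpha/2)$-approximation algorithm for bi-criteria weighted MAX-$k$-CUT.*

**Proof.** Two marks cannot cover three candidates. Step 2 spares $r$ and the heavier of $s,t$, and by Lemma 1 both have weight at least $W(r)/2$. Step 3 spares $s$ and the longer of $r,t$, and both have length at least $L(s)/2$. $\square$

This proves Theorem A(i). Apart from the two calls to **Al**, the algorithm uses $O(|V|+|E|)$ arithmetic operations.

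## 4. A randomized algorithm by uniform choice

The algorithm **Draw** returns each of $r$, $s$ and $t$ with probability $1/3$.

**Theorem 2.** *For every $k\geq2$, if* **Al** *has ratio $\alpha$, then* **Draw** *is a $(2\alpha/3,2\alpha/3)$-expected approximation algorithm for bi-criteria weighted MAX-$k$-CUT.*

**Proof.** By Lemma 1,
$$\frac{W(r)+W(s)+W(t)}3\geq\frac23W(r)\quad\text{and}\quad\frac{L(r)+L(s)+L(t)}3\geq\frac23L(s).\qquad\square$$

Since $2/3>c$, the proof of Theorem A is complete.

**Corollary 1.** *Bi-criteria weighted MAX-CUT has a deterministic $(0.43928,0.43928)$-approximation algorithm and a randomized $(0.5857,0.5857)$-expected approximation algorithm, both running in polynomial time.*

**Proof.** MAX-CUT with non-negative weights has a deterministic polynomial-time $0.87856$-approximation algorithm, due to Goemans and Williamson [5] and derandomized by Mahajan and Ramesh [8]. Use it as **Al** in Theorems 1 and 2. $\square$

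The corresponding expected ratio in [1] is $0.54297$.

### 4.1. Discussion

Theorems 1 and 2 of [1] are phrased as guarantees for two particular procedures. Theorem A does not need these procedures, but Lemma 1 also gives their guarantees, for every $k$.

The procedure **Bi-Approx** returns $r$ if $L(r)\geq L(s)/2$, and failing that, it returns $s$ if $W(s)\geq W(r)/2$. Either output is $(\alpha/2,\alpha/2)$-approximate by the test it has passed. Otherwise it returns $t$, and Lemma 1 gives $W(t)>W(r)/2$ and $L(t)>L(s)/2$.

The procedure **Ran Bi-Approx** tests whether $W(s)\geq(1-c)W(r)$ and whether $L(r)\geq(1-c)L(s)$. Its expected weight is at least $cW(r)$ in every outcome:

- If both tests fail, it returns $t$, and $W(t)>cW(r)$ by Lemma 1.
- If only the second test succeeds, it returns $r$ with probability $c$.
- If the first test succeeds, it returns $s$ with a probability $q\in\{1/2,c\}$, and $r$ otherwise. The expected weight is then at least $(1-qc)W(r)\geq(1-c^2)W(r)=cW(r)$.

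By symmetry, its expected length is at least $cL(s)$.

## 5. The multi-criteria MAX-$k$-CUT problem

The randomized result can also be proved without the cut $t$ or Lemma 1. The argument is the same for any number $m\geq1$ of criteria. Let $W_1,\dots,W_m$ be the objectives given by $m$ non-negative edge weightings, with maxima $OPT_1,\dots,OPT_m$, and put
$$\rho(k,m)=\frac{k^m-k^{m-1}}{k^m-1}.$$
In particular, $\rho(k,2)=k/(k+1)\geq2/3$.

The algorithm **Shuffle** of Table 2 uses a classical way of finding large cuts, which is to group the classes of a colouring at random into equal groups (see for instance Locke [7]). We apply it to the common refinement of the $m$ cuts found by **Al**.

*Table 2. The algorithm* **Shuffle**

| Step | Action |
|---|---|
| 1 | For each $i$, use **Al** to find a cut $r_i$ with $W_i(r_i)\geq\alpha\,OPT_i$ |
| 2 | Give each vertex $v$ the label $(r_1(v),\dots,r_m(v))\in\mathbb Z_k^m$ |
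| 3 | Shuffle all $k^m$ labels uniformly and deal them into $k$ piles of equal size |
| 4 | Return the cut that sends each vertex to the pile of its label |

Apart from the $m$ calls to **Al**, the running time is polynomial in $k^m$ and the size of the instance.

**Theorem 3.** *Let $k\geq2$ and $m\geq1$. If* **Al** *has ratio $\alpha$, then the output $x$ of* **Shuffle** *satisfies $\mathbb E[W_i(x)]\geq\rho(k,m)\,\alpha\,OPT_i$ for every $i$.*

**Proof.** The endpoints of an edge of $r_i$ have different labels. Given the position of the first label, the second is uniform over the other $k^m-1$ positions, and $k^m-k^{m-1}$ of these lie in a different pile. So $x$ contains each edge of $r_i$ with probability $\rho(k,m)$, and linearity of expectation gives the bound. $\square$

For $\alpha=1$ this ratio cannot be increased, whatever the running time.

**Proposition 1.** *For all $k\geq2$ and $m\geq1$, there is an instance with positive optima on which every random cut $x$ satisfies $\mathbb E[W_i(x)]\leq\rho(k,m)\,OPT_i$ for some $i$.*

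**Proof.** Take the complete graph on the $N=k^m$ elements of $\mathbb Z_k^m$. If the endpoints of an edge first differ in coordinate $i$, give the edge value 1 for criterion $i$ and value 0 for the others. The cut $v\mapsto v_i$ contains every edge of positive value for criterion $i$, and such edges exist. Hence the optima are positive and $\sum_iOPT_i=\binom N2$.

For a cut $x$ with class sizes $n_1,\dots,n_k$, the Cauchy–Schwarz inequality gives
$$\sum_iW_i(x)=\frac12\Big(N^2-\sum_jn_j^2\Big)\leq\frac{N^2}{2}\Big(1-\frac1k\Big)=\rho(k,m)\sum_iOPT_i .$$
The claim follows on taking expectations. $\square$

## 6. Concluding remarks

Both parts of Theorem A follow from the fact that no edge lies in exactly one of the cuts $r$, $s$ and $r-s$. For $k=2$ and $\alpha=1$ this argument loses nothing. The factor $2/3$ is optimal by Proposition 1, as was already shown in [1] by another example. The factor $1/2$ is optimal by the triangle of [1] whose edges have values $(1,0)$, $(0,1)$ and $(1,1)$: both optima equal 2, and no cut exceeds 1 on both criteria.

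Angel, Bampis and Gourvès asked whether an expected ratio above $1/2$ can be reached in polynomial time for MAX-CUT with three or more criteria. For three criteria, Theorem 3 with the algorithm of [5,8] gives a positive answer, since $\frac47\cdot0.87856>0.502$. For four or more criteria the same bound falls below $1/2$, and we do not settle that case.

## References

[1] E. Angel, E. Bampis, L. Gourvès, Approximation algorithms for the bi-criteria weighted MAX-CUT problem, Discrete Appl. Math. 154 (2006) 1685–1692.

[2] C. Bazgan, L. Gourvès, J. Monnot, Approximation with a fixed number of solutions of some multiobjective maximization problems, J. Discrete Algorithms 22 (2013) 19–29.

[3] A. Bhangale, S. Khot, S. Kopparty, S. Sachdeva, D. Thiruvenkatachari, Near-optimal approximation algorithm for simultaneous Max-Cut, in: Proceedings of SODA, 2018; arXiv:1801.04497.

[4] A. Bhangale, S. Kopparty, S. Sachdeva, Simultaneous approximation of constraint satisfaction problems, in: Proceedings of ICALP, 2015; arXiv:1407.7759.

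[5] M.X. Goemans, D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM 42 (1995) 1115–1145.

[6] D. Kogan, R. Krauthgamer, Sketching cuts in graphs and hypergraphs, in: Proceedings of ITCS, 2015; numbering as in arXiv:1409.2391.

[7] S.C. Locke, Maximum $k$-colorable subgraphs, J. Graph Theory 6 (1982) 123–132.

[8] S. Mahajan, H. Ramesh, Derandomizing approximation algorithms based on semidefinite programming, SIAM J. Comput. 28 (1999) 1641–1663.
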